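# Minimax Estimation of Causal Networks from Single-Cell Data with Few Cells per Subject and Multiscale Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population-scale single-cell studies observe each subject through noisy cells, with hidden factors acting on both cells and subjects. For a linear causal network with $p$ genes, $N$ subjects and at most $s$ parents per node, Park and Li (2026) proved an error bound of order up to $s^{3/2}\sqrt{\log p/N}$. They assumed strong factors at both scales and a growing number of cells per subject. We give a polynomial-time estimator that needs two cells per subject and no condition on factor strength. Under their assumptions its error is $O(\sqrt{s\log p/N})$. For well-spread loadings we show that the minimax error is $\sqrt{s\log(ep/s)/N_e}+\omega$. Here $\omega$ is the coherence of the loading space, and $N_e$ is an explicit effective sample size, valid for unbalanced cell counts and arbitrarily large technical noise. If the confounders may act much more strongly on the outcome than on any gene, then, for bounded technical noise, $\omega$ must be replaced by $\sqrt\omega$ for the gene–outcome effects.

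*Keywords: Effective sample size, Errors in variables, Replicated measurements, Structural equation models, Unmeasured confounding.*

## 1 Introduction

Perturbation experiments suggest which genes lie upstream of which. Single-cell studies of human cohorts can then be used to estimate the strength of each regulatory edge and its effect on a phenotype. In such a cohort, expression is measured with error, and unobserved factors act on both cells and subjects.

Park and Li (2026) introduced a model with these features. They combined surrogate variable analysis (SVA) at the two scales with an errors-in-variables (EIV) corrected Lasso. Their main results, Theorems 4 and 5, bound the $\ell_2$ error of the network and outcome coefficients by a multiple of
$$
(1+s\,b_{\max})\sqrt{s\log p/N},\tag{1}
$$
where $b_{\max}$ is the largest absolute coefficient.

This guarantee has substantial requirements. It assumes $s^2\log p=o(N)$. The smallest cell count must satisfy $n_{\min}\gg\log(Np)$ and $n_{\min}\gtrsim(N/\log p)^{1/3}$. The numbers of factors must be known, and the factors must be strong enough to be recovered across subjects and within every subject. Technical errors must be independent across genes.

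In this paper we remove these requirements and the factor $1+s\,b_{\max}$. If subject $i$ contributes $n_i\ge2$ cells with technical noise level $\sigma_i$, our error bound has order
$$
\sqrt{\frac{s\log(ep/s)}{N_e}}+\omega\Big(1+\sqrt{p/N_e}\Big),
\qquad N_e=\sum_{i=1}^N\Big(1+\frac{\sigma_i^2}{n_i}\Big)^{-2}.\tag{2}
$$
The coherence $\omega$ measures how closely the loading space approaches a sparse vector. It does not depend on factor strength. Under the assumptions of Park and Li, (2) is $O(\sqrt{s\log p/N})$. We prove a matching lower bound whenever $p\lesssim N_e$ or $\omega\lesssim\sqrt{s\log(ep/s)/p}$.

Our work draws on two literatures. For sparse EIV regression without confounding, the rate $\sqrt{s\log p/N}$ is known (Loh and Wainwright, 2012a; Belloni et al., 2017), as are minimax lower bounds (Loh and Wainwright, 2012b; Belloni et al., 2017). Bound (1) parallels that of Datta and Zou (2017). Using one replicate as an instrument for another is classical (Fuller, 1987), and Duan et al. (2023) estimate between-subject covariances from unbalanced replicates.

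For confounding without measurement error, SVA (Leek and Storey, 2007), lava (Chernozhukov et al., 2017) and spectral deconfounding (Ćevid et al., 2020; Guo et al., 2022; Wang and Shah, 2025) remove or shrink large singular values. Shah et al. (2020) estimate a confounded covariance entrywise, up to scale, and allow weak factors. Our filter follows the ridge idea of lava. It must, however, act on an indefinite cross-replicate matrix, with technical noise that may exceed the confounding signal.

We make three contributions. First, we construct a filter that removes both scales of confounding together with measurement error, and derive (2). Second, we show that $N_e$ captures the exact dependence of the minimax rate on cell counts and noise levels. Third, we determine the cost of confounders that are weak in the genes but strong in the outcome. For evenly spread loadings, the irreducible error is $(s/p)^{1/2}$ for the network and $(s/p)^{1/4}$ for the outcome.

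Section 2 states the model, and Section 3 constructs the filter. Section 4 gives the estimators and their error bounds, and Section 5 gives the lower bounds. Section 6 discusses limitations. All proofs are in the Supplementary Materials.

### 1.1 Notation and Preliminaries

Write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean or spectral norm. Put $\|h\|_H^2=h^\top Hh$. The $\psi_2$ norm of a random vector is the largest sub-Gaussian norm of its unit projections. For $1\le s\le p$, let $\mathcal S$ be the set of vectors of norm at most one with at most $s$ nonzero entries. For a vector $h$ and a matrix $M$, define
$$
\|h\|_{(s)}=\max_{a\in\mathcal S}a^\top h,\qquad
\|M\|_{(s)}=\max_{a,b\in\mathcal S}a^\top Mb .
$$
Fix $\alpha\ge1$. Constants $C,c,C_\lambda,\dots$ depend only on $\alpha$ and the constant $K\ge1$ in the assumptions.

## 2 Problem formulation

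### 2.1 Multiscale model and causal estimands

We use the model of Park and Li. For subject $i\in[N]$ and cell $c\in[n_i]$,
$$
\begin{aligned}
x_{ic}&=m_i+\Upsilon v_{ic}+Af_{ic}+\delta_{ic}\in\mathbb R^p,\\
m_i&=\mu+\Gamma^\top z_i+\Lambda^\top u_i+B^\top m_i+\varepsilon_i,\\
y_i&=\mu_y+\beta_m^\top m_i+\beta_z^\top z_i+\beta_u^\top u_i+\varepsilon_{yi}.
\end{aligned}
$$
We observe the expression $x_{ic}$, the outcome $y_i$ and the covariates $z_i,v_{ic}$. The factors $u_i,f_{ic}$ are hidden. The matrix $B$ holds the edge weights of a directed acyclic graph. External experiments supply a set $\mathcal A_j\subset[p]$ that contains the parents of gene $j$ and excludes $j$ and its descendants.

Treat the outcome as node $d=p+1$, with $\mathcal A_d=[p]$, and set
$$
B^+=\begin{pmatrix}B&\beta_m\\0&0\end{pmatrix},\qquad \beta_j=B^+e_j,\qquad
\varepsilon_i^+=\binom{\varepsilon_i}{\varepsilon_{yi}},\qquad w_i=(I-B^+)^{-\top}\varepsilon_i^+ .
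$$
By Proposition 1 of Park and Li, the path-specific effect (PCE) of a directed path is the product of its edge weights. The total effect of gene $j$ is $\mathrm{TCE}_j=\{(I-B^+)^{-1}\}_{jd}$.

Solving the structural equations gives
$$
\binom{x_{ic}}{y_i}=\{\text{affine function of }(z_i,v_{ic})\}+L\binom{u_i}{f_{ic}}+w_i+\binom{\delta_{ic}}0,\tag{3}
$$
where, with $q=\dim u+\dim f$,
$$
L=\left[(I-B^+)^{-\top}\binom{\Lambda^\top}{\beta_u^\top},\ \binom A0\right]\in\mathbb R^{d\times q}.
$$
Let $L_G$ consist of the first $p$ rows of $L$.

### 2.2 Assumptions and effective sample size

All upper bounds are conditional on the covariates and factors, which we treat as arbitrary fixed vectors.

**Assumption 1 (Errors and replication).** Subjects are independent, and for every $i$:

(i) $\varepsilon_i^+$ is centered with uncorrelated coordinates, and $\|w_i\|_{\psi_2}\le K$.

(ii) Given $w_i$, the $\delta_{ic}$ are independent and centered, with $\|\delta_{ic}\|_{\psi_2}\le K\sigma_i$ for a known $\sigma_i$.

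(iii) $n_i\ge2$.

The technical covariance may be unknown, non-diagonal, subject-specific and dependent on $w_i$. When the noise level is bounded, as in Park and Li, one takes $\sigma_i=1$. Define
$$
\nu_i=1+\frac{\sigma_i^2}{n_i},\qquad N_e=\sum_i\nu_i^{-2},\qquad \pi_i=\frac{\nu_i^{-2}}{N_e}.
$$
Let $\Sigma=\sum_i\pi_i\operatorname{Cov}(w_i)$ and $\varsigma_j^2=\sum_i\pi_i\operatorname{Var}(\varepsilon^+_{ij})$. Then $\|\Sigma\|\le C$, and the definition of $w_i$ gives
$$
(e_j-\beta_j)^\top\Sigma=\varsigma_j^2\,e_j^\top(I-B^+)^{-1}.\tag{4}
$$
The right side is supported on $j$ and its descendants, so it vanishes on $\mathcal A_j$.

**Assumption 2 (Sparsity and restricted eigenvalue).** There is $\phi\in(0,1]$ such that, for every $j\in[d]$ and $T_j=\operatorname{supp}(\beta_j)$:

(i) $|T_j|\le s$ and $\|\beta_j\|\le K$.

(ii) $h^\top\Sigma h\ge\phi\|h\|^2$ for all $h$ supported on $\mathcal A_j$ with $\|h_{T_j^c}\|_1\le\|h_{T_j}\|_1$.

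**Definition 1 (Sparse coherence).** If $P$ is the orthogonal projection onto the column space of $L$, then $\omega_s(L)=\max_{a\in\mathcal S}\|Pa\|$.

For $s=1$ this is the coherence used by Chandrasekaran et al. (2012) and Shah et al. (2020). Rescaling the columns of $L$ leaves it unchanged. It is at least $\sqrt{s/d}$ when $L\ne0$, and it has that order when $L$ has bounded rows and $L^\top L\succeq cdI$.

Let $d_0$ be an upper bound on $1+\dim z+2\dim v+q$, and put
$$
\ell=s\log(ed/s)+d_0,\qquad \eta=\sqrt{\ell/N_e},\qquad R=1+\sqrt{d/N_e}.
$$
**Throughout, we assume $\ell\le N_e$.** Note that $e^{-\alpha\ell}\le p^{-\alpha}$. Display (2) treats $d_0$ as fixed.

## 3 Joint removal of measurement error and confounding

### 3.1 Cross-replicate covariance

Split the cells of subject $i$ into two fixed groups of sizes $\lfloor n_i/2\rfloor$ and $\lceil n_i/2\rceil$. Denote the group means by $\bar x_{it},\bar v_{it},\bar\delta_{it}$ for $t=1,2$. Let $Q$ project onto the orthogonal complement of the columns of the matrix with rows $\sqrt{\pi_i}(1,z_i^\top,\bar v_{i1}^\top,\bar v_{i2}^\top)$. Let $X_t\in\mathbb R^{N\times d}$ be $Q$ times the matrix with rows $\sqrt{\pi_i}(\bar x_{it}^\top,y_i)$. With $D=\operatorname{diag}(\nu_i^{-1/2})$, define
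$$
S_0=\tfrac12(X_1^\top X_2+X_2^\top X_1),\qquad
\Omega=X_1^\top D^2X_1+X_2^\top D^2X_2 .
$$
The two groups have conditionally independent technical errors, so $S_0$ has no EIV bias. It still contains the confounders. A cell-level factor can also differ between the groups and inflate the variance of $S_0$. The matrix $\Omega$ records the directions in which this variance is large.

### 3.2 A two-scale filter

For a sparse direction $a$, the nearby vector $(I-P)a$ is free of confounding, but it is unknown. We look instead for a vector near $a$ on which both $S_0$ and $\Omega$ are small. For $\tau>0$, let $H=(R/\tau)^2I+\Omega$ and minimize
$$
F_a(h)=(R/\tau)^2\|h-a\|^2+\|h\|_\Omega^2+\tau^{-2}\|S_0h\|_{H^{-1}}^2 .\tag{5}
$$
The minimizer is $Ja$, and our covariance estimator is $\hat S$, where
$$
J=(R/\tau)^2\big(H+\tau^{-2}S_0H^{-1}S_0\big)^{-1},\qquad \hat S=JS_0J .\tag{6}
$$
The *gene-only filter* is the same construction with the last columns of $X_1$ and $X_2$ deleted.

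**Theorem 1 (Recovery of the unconfounded covariance).** *Under Assumption 1, with probability at least $1-e^{-\alpha\ell}$,*
$$
\|\hat S-\Sigma\|_{(s)}\le C\tau\qquad\text{for every }\tau\ge\eta+R\,\omega_s(L).
$$
*The same holds for the gene-only filter, with $L_G$ in place of $L$ and the gene block $\Sigma_G$ in place of $\Sigma$.*

The theorem places no upper or lower bound on the factor scores or the nonzero singular values of $L$. The filter estimates neither the factors nor their number.

## 4 Causal effect estimation

### 4.1 Sparse network and outcome regressions

Equation (4) suggests the following estimator, with $\hat c_j=\hat Se_j$:
$$
\hat\beta_j\in\arg\min\Big\{\|b\|_1:\ \operatorname{supp}(b)\subset\mathcal A_j,\ \|b\|\le K,\
\big\|(\hat c_j-\hat Sb)_{\mathcal A_j}\big\|_{(s)}\le\lambda\Big\}.\tag{7}
$$
Set $\hat\beta_j=0$ if the constraints are infeasible. This is a Dantzig selector (Candès and Tao, 2007) with the residual norm used by Chatterjee et al. (2014).

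The constraint $\|r\|_{(s)}\le\lambda$ holds exactly when there are $t_0,t_k\ge0$ with $r_k^2\le t_0+t_k$ and $st_0+\sum_{k\ge1}t_k\le\lambda^2$. Thus (7) is a second-order cone program, even when $\hat S$ is indefinite.

### 4.2 Estimation error of the filtered estimators

**Theorem 2 (Estimation error of the network and outcome estimators).** *Let Assumptions 1 and 2 hold. With probability at least $1-e^{-\alpha\ell}$, for every $\tau\ge\eta+R\,\omega_s(L)$ and $\lambda\ge C_\lambda\tau$,*
$$
\max_{j\in[d]}\|\hat\beta_j-\beta_j\|\le\frac{24\lambda}{\phi},\qquad
\max_{j\in[d]}\|\hat\beta_j-\beta_j\|_1\le\frac{48\sqrt s\,\lambda}{\phi}.
$$
*For the gene-only filter, the same bounds hold over $j\in[p]$ with $\omega_s(L_G)$ in place of $\omega_s(L)$.*

**Corollary 1 (Strong subject-scale signal).** *Let Assumptions 1 and 2 hold with $\sigma_i=1$ and $d_0\le K$. Suppose that $\beta_u$ and the rows of $L_G$ have norm at most $K$, and that*
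$$
L_G^\top L_G\succeq\frac{N+p}{K\log p}\,I .\tag{8}
$$
*Then one can take $\tau\asymp\lambda\asymp\sqrt{s\log p/N}$, and on the event of Theorem 2,*
$$
\max_{j\in[d]}\|\hat\beta_j-\beta_j\|\le\frac C\phi\sqrt{\frac{s\log p}N},\qquad
\max_{j\in[d]}\|\hat\beta_j-\beta_j\|_1\le\frac{Cs}\phi\sqrt{\frac{\log p}N}.
$$

This covers the setting of Park and Li, with $d_0$ and $\beta_u$ regarded as fixed. Their Assumption 4(iv) bounds the rows of $L_G$. Their Assumption 5(i) requires the $q$th singular value of $\tilde UL_G^\top$ to be at least of order $(\sqrt N+\sqrt p)\sqrt{N/\log p}$, where $\tilde U$ is the residualized factor matrix. Their Assumption 3 gives $\|\tilde U\|=O_p(\sqrt N)$, so (8) follows.

The gain over (1) is the factor $1+s\,b_{\max}$. For coefficient vectors of unit norm, its order lies between $\sqrt s$ and $s$. The condition $s^2\log p=o(N)$ is weakened to $s\log(ep/s)\lesssim N$, and their Assumptions 5(ii) and 5(iii) are replaced by $n_i\ge2$.

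We estimate a PCE by multiplying the estimated edge weights. For total effects, (4) suggests
$$
\widehat{\mathrm{TCE}}_j=\frac{(e_j-\hat\beta_j)^\top\hat Se_d}{(e_j-\hat\beta_j)^\top\hat Se_j}.
$$

**Corollary 2 (Path-specific and total causal effects).** *In the setting of Theorem 2, put $r=24\lambda/\phi$. On the same event, every path with $k$ edges of absolute weight at most $b$ satisfies*
$$
|\widehat{\mathrm{PCE}}-\mathrm{PCE}|\le kr(b+r)^{k-1}.
$$
*If also $\min_{j\in[p]}\varsigma_j^2\ge1/K$ and $r\le c$, then*
$$
\max_{j\in[p]}|\widehat{\mathrm{TCE}}_j-\mathrm{TCE}_j|\le Cr .
$$

Corollary 2 of Park and Li needs an irrepresentability condition, and its bound grows with the number and length of the paths. The lower bound on $\varsigma_j^2$ lets us avoid both.

### 4.3 Confounders that are weak in the genes and strong in the outcome

A factor can have a small effect on every gene and a large effect on the outcome. Then $\omega_s(L_G)$ may be small while $\omega_s(L)$ is not. The gene-only filter still estimates the network, but the outcome needs separate treatment.

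**Assumption 3 (Bounded noise and outcome confounding).**

(i) $\sigma_i^2\le n_i$ for all $i$, and $\|(I-B)^{-1}\|\le K$.

(ii) For each $i$, the entries of $\varepsilon_i,\delta_{i1},\dots,\delta_{in_i}$ are mutually independent.

(iii) The factor contributions $\zeta_i=e_d^\top L\binom{u_i}{0}$ to the outcome satisfy $N^{-1}\sum_i\zeta_i^2\le K$.

Fix $\omega\in(0,1]$ with $\omega\ge\omega_s(L_G)$. Write $(X_1+X_2)/2=[X,\mathbf y]$, where $X$ has $p$ columns. Let $\hat\Pi$ project onto the eigenvectors of $XX^\top$ with eigenvalues above
$$
\kappa=C_\kappa R^2+1/\omega ,
$$
where $C_\kappa$ is a sufficiently large fixed constant. Put $\hat c=X^\top(I-\hat\Pi)\mathbf y$. This is an SVA adjustment whose rank is set by the coherence, so it may leave detectable factors in the data. Define $\check\beta_m$ by (7) in $\mathbb R^p$, with $j=d$, $\hat c_d=\hat c$, and the gene-only filter at $\tau=\eta+R\omega$.

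**Theorem 3 (Estimation error of the outcome estimator under weak factors).** *Let Assumptions 1–3 hold. With probability at least $1-e^{-\alpha\ell}$, for every $\lambda\ge C_\lambda(\eta+R\omega+\sqrt\omega)$,*
$$
\|\check\beta_m-\beta_m\|\le\frac{24\lambda}\phi,\qquad
\|\check\beta_m-\beta_m\|_1\le\frac{48\sqrt s\,\lambda}\phi .
$$

## 5 Minimax lower bounds

Fix arbitrary $n_i\ge2$ and $\sigma_i>0$. Consider Gaussian models with no covariates, no cell-level factors and $\mathcal A_j=[j-1]$. They have one factor $u_i\sim N(0,1)$ and technical errors $\delta_{ic}\sim N(0,\sigma_i^2I)$, all independent of each other and of the structural errors. Take $d_0=2$, and require Assumptions 1 and 2 with $K=4$ and $\phi=1/10$, together with $\|(I-B)^{-1}\|\le4$. Define two classes of such models:

- $\mathcal P(\omega)$ consists of those with $\omega_s(L)\le\omega$.
- $\mathcal P_G(\omega)$ consists of those with $\omega_s(L_G)\le\omega$ and $|e_d^\top L|\le1$.

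**Theorem 4 (Lower bounds for network and outcome estimation).** *Let $2\le s\le p/8$ and $2\sqrt{s/p}\le\omega\le1$. There is an absolute constant $c>0$ such that the following hold, with infima over all estimators.*

*(i) For either class, and for either loss $\mathcal L=\max_{j\le p}\|\hat\beta_j-\beta_j\|$ or $\mathcal L=\|\hat\beta_m-\beta_m\|$,*
$$
\inf\,\sup\ \mathbb P\{\mathcal L\ge c(\eta+\omega)\}\ge1/3 .
$$

*(ii) For the outcome coefficients,*
$$
\inf\,\sup_{\mathcal P_G(\omega)}\mathbb P\{\|\hat\beta_m-\beta_m\|\ge c(\eta+\sqrt\omega)\}\ge1/3 .
$$

Suppose in addition that
$$
p\lesssim N_e\qquad\text{or}\qquad\omega\lesssim\sqrt{s\log(ep/s)/p}.\tag{9}
$$
Then $R\omega\lesssim\eta+\omega$. In $\mathcal P_G(\omega)$, Assumption 3(iii) holds with probability at least $1-e^{-cN}$. Theorems 2–4 therefore give the following minimax rates in probability, up to constant factors.

| Target | Class | Minimax $\ell_2$ rate |
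|---|---|---|
| Network coefficients | $\mathcal P(\omega)$ or $\mathcal P_G(\omega)$ | $\sqrt{s\log(ep/s)/N_e}+\omega$ |
| Outcome coefficients | $\mathcal P(\omega)$ | $\sqrt{s\log(ep/s)/N_e}+\omega$ |
| Outcome coefficients | $\mathcal P_G(\omega)$, with $\sigma_i^2\le n_i$ | $\sqrt{s\log(ep/s)/N}+\sqrt\omega$ |

The lower bounds hold with known technical covariance and no cell-level factors. Unknown covariance, and a fixed number of cell-level factors within the same coherence bound, thus cost only a constant factor.

The rates also guide study design. With a common noise level $\sigma$ and a total of $n_{\rm tot}$ cells,
$$
N_e=\sum_i\frac{n_i^2}{(n_i+\sigma^2)^2}\le\min\Big\{\frac{n_{\rm tot}}2,\ \frac{n_{\rm tot}}{4\sigma^2}\Big\}.
$$
Taking $n_i\asymp\max(2,\sigma^2)$ attains this order. The rate-optimal number of cells per subject does not grow with $N$ or $p$.

## 6 Discussion

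Accurate estimation of the network does not require recovering the hidden factors at either scale. Two cells per subject remove the EIV bias, and the filter controls confounding through the coherence of the loading space.

Several questions remain open. When (9) fails, our upper and lower bounds differ by the term $\omega\sqrt{p/N_e}$. The $\sqrt\omega$ upper bound is proved only for $\sigma_i^2\le n_i$. We do not claim that Corollary 2 is optimal for an individual path or total effect. The tuning parameters use bounds on the sparsity, coherence and noise levels, and we have not studied their data-driven choice or the numerical performance of the method. Like Park and Li, we rely on linearity and on correct candidate sets $\mathcal A_j$.

## Supplementary Materials

### S.1 Concentration bounds

We use the following facts from Vershynin (2018, Chapters 2, 4 and 6). Let $Z$ have independent centered coordinates and let $x\ge1$. Each of these bounds holds with probability at least $1-2e^{-x}$.

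- Hoeffding: $|a^\top Z|\le C\|a\|\sqrt x$ if all $\|Z_i\|_{\psi_2}\le1$.
- Bernstein: $|a^\top Z|\le C(\|a\|\sqrt x+\|a\|_\infty x)$ if all $\|Z_i\|_{\psi_1}\le1$.
- Hanson–Wright: $|Z^\top MZ-\mathbb EZ^\top MZ|\le C(\|M\|_F\sqrt x+\|M\|x)$ if all $\|Z_i\|_{\psi_2}\le1$.

A $k$-dimensional Euclidean unit ball has a $1/4$-net of size at most $9^k$. The norm of a linear map, a bilinear form or a symmetric quadratic form is at most twice its largest absolute value on such nets.

Let $E_t$ have rows $\sqrt{\pi_i}\,\xi_{it}^\top$, where $\xi_{it}=w_i+\binom{\bar\delta_{it}}0$. Each group contains at least $n_i/3$ cells, so Assumption 1 gives
$$
\mathbb E\xi_{it}=0,\qquad \|\xi_{it}\|_{\psi_2}\le C\sqrt{\nu_i},\qquad \mathbb E(E_1^\top E_2)=\Sigma .
$$
By (3),
$$
X_t=\Phi_t+QE_t,\tag{10}
$$
where $\Phi_t=Q\Phi_t$ is nonrandom and its rows lie in the column space of $L$. In particular, $\operatorname{rank}\Phi_t\le q$. The weights satisfy
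$$
\sum_i\pi_i=1,\qquad \pi_i\le\frac1{N_e},\qquad \pi_i\nu_i=\frac1{\nu_iN_e},\qquad N_e\pi_i^2\nu_i^2=\pi_i .\tag{11}
$$

**Lemma 1.** *Let $P$ be any fixed orthogonal projection in $\mathbb R^d$, and write $a'=(I-P)a$. With probability at least $1-e^{-\alpha\ell}$, for all $a,b\in\mathcal S$, all $h\in\mathbb R^d$ and $\{t,t'\}=\{1,2\}$:*

*(i) $|a'^\top(E_1^\top QE_2-\Sigma)b'|\le C\eta$;*

*(ii) $\|E_t^\top QE_{t'}a'\|\le CR$;*

*(iii) $\|DQE_ta'\|\le C$ and $\|DQE_t\|\le CR$;*

*(iv) $|h^\top\Phi_t^\top E_{t'}a'|\le C\eta\|D\Phi_th\|$.*

*Proof.* Fix $a,h$ in the unit ball, $g\in\mathbb R^N$ and $x\ge1$. We first show that each of the following holds with probability at least $1-2e^{-x}$:
$$
\|DE_ta\|^2\le C(1+x/N_e),\tag{12}
$$
$$
|g^\top E_ta|\le C\sqrt{x/N_e}\,\|Dg\|,\tag{13}
$$
$$
|h^\top(E_t^\top E_{t'}-\Sigma)a|\le C\sqrt{x/N_e}\,\big(1+\|DE_{t'}a\|^2\big).\tag{14}
$$

Bernstein's inequality, applied to $\sum_i\pi_i(a^\top\xi_{it})^2/\nu_i$, gives (12). Hoeffding's inequality gives (13), because $\sum_ig_i^2\pi_i\nu_i=\|Dg\|^2/N_e$.

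For (14) we use self-normalization, in the manner of de la Peña et al. (2009). Let $U,V$ be possibly dependent variables with $\psi_2$ norms at most a constant $K_0$. Then
$$
\mathbb E\exp\{\theta(UV-\mathbb EUV)-C\theta^2(1+V^2)\}\le1\qquad\text{for all }\theta\in\mathbb R.\tag{15}
$$
For $|\theta|\le c$, this follows from the moment generating function bound for a centered sub-exponential variable. For $|\theta|>c$, it follows from
$$
\theta UV\le U^2/K_0^2+K_0^2\theta^2V^2/4,\qquad \mathbb Ee^{U^2/K_0^2}\le2,\qquad \log2+|\theta\,\mathbb EUV|\le C\theta^2 .
$$
Apply (15) with $U_i=h^\top\xi_{it}/\sqrt{\nu_i}$, $V_i=a^\top\xi_{it'}/\sqrt{\nu_i}$ and $\theta_i=\pm\sqrt{xN_e}\,\pi_i\nu_i$. By (11), $\theta_i^2=x\pi_i$. Independence across subjects and Markov's inequality give
$$
\sqrt{xN_e}\,\Big|\sum_i\pi_i\nu_i(U_iV_i-\mathbb EU_iV_i)\Big|\le x+Cx\Big(1+\sum_i\pi_iV_i^2\Big)
$$
with probability at least $1-2e^{-x}$. This is (14).

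We now make these bounds uniform. The set $(I-P)\mathcal S$ lies in the union of the unit balls of $\binom ds$ subspaces of dimension at most $s$. Their nets have total size at most $e^{C\ell}$. So do nets of
$$
\{g\in\operatorname{col}(\Phi_t):\|Dg\|\le1\}\quad\text{and}\quad\{g\in\operatorname{col}(I-Q):\|g\|\le1\}.
$$
Take a union bound with $x$ a large multiple of $\ell$. Since $\ell\le N_e$, we obtain (iv) and
$$
\|DE_ta'\|\le C,\qquad\|(I-Q)E_ta'\|\le C\eta,\qquad|a'^\top(E_1^\top E_2-\Sigma)b'|\le C\eta .
$$
Next use a net of the whole unit ball of $\mathbb R^d$, with $x$ a large multiple of $d+\ell$. This gives
$$
\|DE_t\|\le CR,\qquad\|(I-Q)E_t\|\le CR,\qquad\|(E_t^\top E_{t'}-\Sigma)a'\|\le CR .
$$
In the last bound only $h$ ranges over the large net, so the random factor in (14) is already bounded by $C$. Finally, write $Q=I-(I-Q)$. Since $\|D\|\le1$, $\eta\le1$ and $\|\Sigma\|\le C$, these six bounds imply (i)–(iii). ∎

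### S.2 Proof of Theorem 1

Apply Lemma 1 with $P$ the projection onto the column space of $L$. Let $a\in\mathcal S$. By (10), $X_ta'=QE_ta'$. For every $h$, parts (ii)–(iv) of the lemma give
$$
\begin{aligned}
|h^\top X_t^\top X_{t'}a'|
&\le|h^\top\Phi_t^\top E_{t'}a'|+|h^\top E_t^\top QE_{t'}a'|\\
&\le C\eta\|D\Phi_th\|+CR\|h\|\\
&\le C\eta\|DX_th\|+CR\|h\|\ \le\ C\tau\|h\|_H .
\end{aligned}
$$
The last line uses $\Phi_t=X_t-QE_t$, $\eta\le\min(1,\tau)$ and the definition of $H$. By duality,
$$
\|S_0a'\|_{H^{-1}}\le C\tau .\tag{16}
$$
Also $\|a'\|_\Omega\le C$ by part (iii), and $(R/\tau)\|a'-a\|\le R\,\omega_s(L)/\tau\le1$. Hence $F_a(a')\le C$.

Since $Ja$ minimizes (5), we have $F_a(Ja)\le C$. It follows that
$$
\|S_0Ja\|_{H^{-1}}\le C\tau,\qquad
\|Ja-a'\|_H^2\le2F_a(Ja)+2F_a(a')\le C .\tag{17}
$$
The matrix $J$ is symmetric, so for $a,b\in\mathcal S$,
$$
a^\top\hat Sb-a'^\top S_0b'=(Ja-a')^\top S_0Jb+(S_0a')^\top(Jb-b').
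$$
By (16), (17) and the Cauchy–Schwarz inequality, the right side is at most $C\tau$ in absolute value. Lemma 1(i) gives $|a'^\top(S_0-\Sigma)b'|\le C\eta$. Finally,
$$
|a'^\top\Sigma b'-a^\top\Sigma b|\le2\|\Sigma\|\,\omega_s(L)\le C\tau .
$$
Adding the three bounds proves the claim, on an event that does not depend on $\tau$.

For the gene-only filter, let $P$ project onto $\operatorname{col}(L_G)\times\{0\}$ and restrict $a,b,h$ to $\mathbb R^p\times\{0\}$. Then $\Phi_ta'=0$ still holds, and the argument is unchanged. ∎

### S.3 Proofs of Theorem 2 and its corollaries

**Lemma 2.** *Under Assumption 2, suppose that $\beta_j$ is feasible in (7) and $\|\hat S-\Sigma\|_{(s)}\le\lambda/K$. Then $h=\hat\beta_j-\beta_j$ satisfies $\|h\|\le24\lambda/\phi$ and $\|h\|_1\le2\sqrt s\|h\|$. The same holds in $\mathbb R^p$ with $\Sigma_G$ in place of $\Sigma$.*

*Proof.* Since $\|\hat\beta_j\|_1\le\|\beta_j\|_1$, we have $\|h_{T_j^c}\|_1\le\|h_{T_j}\|_1$. Thus $\|h\|_1\le2\sqrt s\|h\|$. Split $h$ into blocks $h^{(1)},h^{(2)},\dots$ of $s$ coordinates, in decreasing order of magnitude. Then
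$$
\sum_k\|h^{(k)}\|\le\|h\|+\|h\|_1/\sqrt s\le3\|h\|.\tag{18}
$$
Both $\hat\beta_j$ and $\beta_j$ are feasible, so $\|(\hat Sh)_{\mathcal A_j}\|_{(s)}\le2\lambda$ and $\|h\|\le2K$. Therefore
$$
\phi\|h\|^2\le h^\top\hat Sh+9\|h\|^2\|\hat S-\Sigma\|_{(s)}\le6\lambda\|h\|+18\lambda\|h\|.\qquad∎
$$

*Proof of Theorem 2.* By (4), $\Sigma(e_j-\beta_j)$ vanishes on $\mathcal A_j$. On the event of Theorem 1, for large enough $C_\lambda$,
$$
\|(\hat c_j-\hat S\beta_j)_{\mathcal A_j}\|_{(s)}\le(1+K)\|\hat S-\Sigma\|_{(s)}\le\lambda
$$
for all $j$. Apply Lemma 2. The gene-only case is identical. ∎

*Proof of Corollary 1.* The last row of $L$ has norm at most $K\|\beta_m\|_1+\|\beta_u\|\le C\sqrt s$. Hence $\|L^\top a\|\le C\sqrt s$ for $a\in\mathcal S$. Since $L^\top L\succeq L_G^\top L_G$, condition (8) gives
$$
\|Pa\|^2=a^\top L(L^\top L)^{-1}L^\top a\le\frac{Cs\log p}{N+p}.
$$
Here $N_e\asymp N$, so $R^2\le C(N+p)/N$. Thus $\eta+R\,\omega_s(L)\le C\sqrt{s\log p/N}$, and Theorem 2 applies. ∎

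*Proof of Corollary 2.* Each edge weight has error at most $r$, so telescoping the product gives the first bound.

For the second, put $h=\hat\beta_j-\beta_j$. By (18), $e_j-\hat\beta_j$ is a sum of $s$-sparse vectors whose norms total at most $1+7K$. For $k\in\{j,d\}$,
$$
|(e_j-\hat\beta_j)^\top\hat Se_k-(e_j-\beta_j)^\top\Sigma e_k|
\le(1+7K)\|\hat S-\Sigma\|_{(s)}+\|\Sigma\|\|h\|\le Cr .
$$
By (4), the population denominator is $\varsigma_j^2\ge1/K$. The population numerator is $\varsigma_j^2\,\mathrm{TCE}_j$, and its absolute value is at most $(1+K)\|\Sigma\|$. For $r\le c$ the estimated denominator is at least $1/(2K)$, and the bound on the ratio follows. ∎

### S.4 Proof of Theorem 3

Assumption 3(i) gives $1\le\nu_i\le2$. Hence $N/4\le N_e\le N$, $\pi_i\le4/N$ and $D\succeq I/\sqrt2$. Let $P$ project onto $\operatorname{col}(L_G)$, and write $a'=(I-P)a$. Averaging (10) gives
$$
X=\Phi+QE,\qquad \mathbf y=\boldsymbol\zeta+Q\mathbf w .
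$$
Here $\Phi=\Phi P$ is nonrandom, $E$ consists of the gene columns of $(E_1+E_2)/2$, and $\mathbf w$ is the common last column of $E_1$ and $E_2$. The vector $\boldsymbol\zeta=Q(\sqrt{\pi_i}\zeta_i)_{i\in[N]}$ is nonrandom, with $\|\boldsymbol\zeta\|\le C$.

We use a bounded number of events. By enlarging constants, their total failure probability can be made at most $e^{-\alpha\ell}$.

*Step 1: the noise Gram matrix.* Fix $g\in\mathbb R^N$ with $\|g\|\le1$. By Assumption 3,
$$
E^\top g=N^{-1/2}\big[(I-B)^{-\top},\,I\big]Z,
$$
where $Z\in\mathbb R^{2p}$ has independent centered coordinates with $\psi_2$ norms at most $C$. Here we use $\varepsilon_{ij}=(e_j-\beta_j)^\top w_i$ to bound the structural errors.

Thus $\|(I-P)E^\top g\|^2$ has mean at most $Cp/N$. By the Hanson–Wright inequality, it is within $C(\sqrt{px}+x)/N$ of its mean with probability at least $1-2e^{-x}$. Take a net and let $x$ be a large multiple of $N\ge\ell$. We obtain
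$$
QE(I-P)E^\top Q=\Psi+\Delta,\qquad \|\Psi\|\le C_1R^2,\qquad\|\Delta\|\le CR,
$$
where $\Psi\succeq0$ is the expectation of the left side. Inequality (12), applied on a net of $\operatorname{col}(P)$, also gives $\|EP\|\le C$.

*Step 2: the removed eigenvectors lie near a nonrandom subspace.* We use a Davis–Kahan (1970) argument. As in Cai and Zhang (2018), the noise Gram matrix is first centered at its mean.

Put $M=XX^\top$, $M_0=\Phi\Phi^\top+\Psi$ and $Y=XP$. Then $\|Y-\Phi\|\le C$ and
$$
M-M_0=(Y-\Phi)Y^\top+\Phi(Y-\Phi)^\top+\Delta .\tag{19}
$$
Let $\Pi_0$ project onto the eigenvectors of $M_0$ with eigenvalues above $\kappa/2$. It is nonrandom. If $C_\kappa\ge\max(1,2C_1)$, Weyl's inequality shows that its rank is at most $q$.

Let $W$ be the inverse of $M$ on the range of $\hat\Pi$, extended by zero. Set $\Xi=(I-\Pi_0)\hat\Pi$. Each spectral projection commutes with its matrix, so
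$$
\Xi=M_0\Xi W+(I-\Pi_0)(M-M_0)W .
$$
The first term has norm at most $\|\Xi\|/2$, because $\|M_0(I-\Pi_0)\|\le\kappa/2$ and $\|W\|\le1/\kappa$. For the second term, use (19) together with
$$
\|Y^\top W\|\le\|X^\top W\|\le\kappa^{-1/2},\qquad\|(I-\Pi_0)\Phi\|\le\sqrt{\kappa/2}.
$$
The last bound holds because $\Phi\Phi^\top\preceq M_0$. Since $R\le\sqrt\kappa$, we conclude that
$$
\|\Xi\|\le C(\kappa^{-1/2}+R/\kappa)\le C\kappa^{-1/2}.\tag{20}
$$

*Step 3: the outcome covariance.* Apply Lemma 1 with the projection onto $\operatorname{col}(L_G)\times\{0\}$, for which $e_d'=e_d$. By (4), the gene part of $\Sigma e_d$ is $\Sigma_G\beta_m$. Uniformly over $a\in\mathcal S$,
$$
\|QEa'\|+\|\mathbf y\|\le C,\qquad|a'^\top(E^\top Q\mathbf w-\Sigma_G\beta_m)|\le C\eta .
$$
Both $\Pi_0$ and $\boldsymbol\zeta$ are nonrandom. Inequality (13) and the same net argument therefore give
$$
\|\Pi_0QEa'\|+|\boldsymbol\zeta^\top Ea'|\le C\eta .
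$$
Together with (20), these bounds imply
$$
\|\hat\Pi QEa'\|\le\|\Pi_0QEa'\|+\|\Xi\|\,\|QEa'\|\le C(\eta+\kappa^{-1/2}).
$$

Since $Xa'=QEa'$,
$$
a^\top\hat c=(Pa)^\top X^\top(I-\hat\Pi)\mathbf y+(QEa')^\top\mathbf y-(\hat\Pi QEa')^\top\mathbf y .
$$
The first term is $O(\omega\sqrt\kappa)$, because $\|(I-\hat\Pi)X\|\le\sqrt\kappa$. The second equals $a^\top\Sigma_G\beta_m+O(\eta+\omega)$. The third is $O(\eta+\kappa^{-1/2})$. By the choice of $\kappa$,
$$
\|\hat c-\Sigma_G\beta_m\|_{(s)}\le C(\eta+R\omega+\sqrt\omega).
$$
Theorem 1 gives $\|\hat S-\Sigma_G\|_{(s)}\le C(\eta+R\omega)$. For large enough $C_\lambda$, both hypotheses of Lemma 2 hold, and the theorem follows. ∎

### S.5 Proof of Theorem 4

It suffices to prove a separate lower bound for each term, since the larger of two numbers is at least half their sum.

*Step 1: the sampling term.* Let $\theta\in\mathbb R^d$ be supported on $[p-1]$, with at most $s-1$ nonzero entries and $\|\theta\|\le1/4$. Take $L=0$ and $w_i\sim N(0,\Sigma_\theta)$, where
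$$
\Sigma_\theta=I+(\theta+e_d/2)e_p^\top+e_p(\theta+e_d/2)^\top .
$$
The eigenvalues of $\Sigma_\theta$ lie in $[0.4,1.6]$. Regressing each coordinate on its predecessors gives a Gaussian structural model with
$$
\beta_j=0\ \ (j<p),\qquad\beta_p=\theta,\qquad\beta_d=\frac{e_p-\theta}{2(1-\|\theta\|^2)} .
$$
This model belongs to both classes.

The deviations of the cells from their subject mean $\bar x_i$ are independent of $(\bar x_i,y_i)$, and their law does not involve $\theta$. The law of $y_i$ is $N(0,1)$. Given $y_i$, the vector $\bar x_i$ is Gaussian with mean $e_py_i/2$ and covariance
$$
\nu_iI-e_pe_p^\top/4+\theta e_p^\top+e_p\theta^\top .
$$
Since $\theta\perp e_p$, the trace term in the Gaussian Kullback–Leibler divergence vanishes. Thus
$$
\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)
=-\frac12\sum_i\log\Big\{1-\frac{\|\theta\|^2}{\nu_i(\nu_i-1/4)}\Big\}
\le\sum_i\frac{\|\theta\|^2}{\nu_i^2}=N_e\|\theta\|^2 .\tag{21}
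$$

The sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4) states the following. For $1\le k\le n/8$, there are $M$ vectors in $\{0,1\}^n$ of weight $k$, with pairwise Hamming distances at least $k/2$ and $\log M\ge(k/8)\log\{1+n/(2k)\}$. Take $k=s-1$ and $n=p-1$, so that $\log M\ge cs\log(ep/s)$.

Rescale these vectors to a common norm $\rho$, and add $\theta=0$. The resulting values of $\beta_p$ are separated by at least $\rho/\sqrt2$. The values of $\beta_d$ are separated by at least $\rho/(2\sqrt2)$. Choose $\rho=c\eta$ with $c$ small. Then $\rho\le1/4$, and (21) is at most $(\log M)/100$.

We now apply Theorem 2.5 of Tsybakov (2009). Suppose that $M+1\ge3$ parameters are $2r$-separated, and that the average divergence from the other $M$ laws to the first is at most $(\log M)/100$. That theorem implies that every estimator has error at least $r$ with probability at least $1/3$ under one of them. This proves the lower bound $c\eta$ for both losses.

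*Step 2: the confounding terms.* Put $\gamma=\sqrt\omega/2$. For $g\in\mathbb R^d$ with $g_1=0$ and $\|g\|\le1.2$, consider two models.

- In the first, $B^+=0$, all structural variances equal one, and $L=\gamma^{-1}g$.
- In the second, $B^+=e_1g^\top$, so gene 1 is a hub. The structural variance of gene 1 is $(1+\gamma^2)^{-1}$, the others equal one, and $L=(\gamma^{-1}g-\gamma e_1)/\sqrt{1+\gamma^2}$.

Each loading vector is realized by a suitable choice of $\Lambda$ and $\beta_u$. In both models every node has at most one parent, $\|(I-B^+)^{\pm1}\|\le2.2$, and the eigenvalues of $\Sigma$ lie in $[1/10,5]$. Moreover,
$$
\frac{(\gamma^{-1}g-\gamma e_1)(\gamma^{-1}g-\gamma e_1)^\top+(e_1+g)(e_1+g)^\top}{1+\gamma^2}
=\gamma^{-2}gg^\top+e_1e_1^\top .
$$
Hence $(m_i,y_i)\sim N(0,I+\gamma^{-2}gg^\top)$ in both models, and the observed data have the same law. The two values of $\beta_j$ are at distance $|g_j|$. Every estimator of $\beta_j$ therefore has error at least $|g_j|/2$ with probability at least $1/2$ in one of the models.

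It remains to choose $g$. Let $\bar g=(p-2)^{-1/2}\sum_{j=3}^pe_j$. Since $p\ge16$ and $\omega\ge2\sqrt{s/p}$, we have $\|\bar g\|_{(s)}\le0.54\,\omega$. For a single loading vector, $\omega_s(L)=\|L\|_{(s)}/\|L\|$. The two loading vectors are proportional to $g$ and $g-(\omega/4)e_1$.

For part (i), take $g=\bar g+(\omega/4)(e_2+e_d)$. In both models, $\omega_s(L)$ and $\omega_s(L_G)$ are at most $0.54\,\omega+\sqrt3\,\omega/4<\omega$. The outcome loadings are at most $\sqrt\omega/2$. Both models thus lie in both classes, and $g_2=g_d=\omega/4$.

For part (ii), take $g=\bar g+\gamma e_d$. In both models, $\omega_s(L_G)\le0.54\,\omega+\omega/4<\omega$. The outcome loadings are $1$ and $(1+\gamma^2)^{-1/2}$. Both models thus lie in $\mathcal P_G(\omega)$, and $g_d=\sqrt\omega/2$. ∎
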